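# What Uncoupled Dynamics Must Reveal on the Way to Nash Equilibrium

Claude

*Autonomous unpublished manuscript*

#### Abstract

In an uncoupled dynamic no player is told the payoffs of the others. We show that such a dynamic can find an exact Nash equilibrium at which three or more players mix only by disclosing part of these payoffs: the history of play yields exact equations for them that do not follow from the equilibrium itself. This holds in almost every finite game, for all measurable strategies with independent randomization, whatever their recall. When $n\ge3$ players mix over two actions each, at least $n(n-1)/2-1$ such equations are disclosed, and this number is optimal. When at most two players mix, nothing need be disclosed besides the equilibrium and a finite message. For $\varepsilon$-equilibria of a specific family of three-player games, the least possible disclosure is of order $\log\log(1/\varepsilon)$ bits.

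*Journal of Economic Literature* Classification Numbers: C72, C73, D83.

*Keywords*: uncoupled dynamics, Nash equilibrium, privacy, informational requirements

## 1 Introduction

A learning process is *uncoupled* when each player's behavior is determined by past play and by his own payoff function alone. The notion is due to Hart and Mas-Colell (2003), who proved that smooth, deterministic, memoryless processes of this kind cannot always converge to Nash equilibrium. Hart and Mas-Colell (2006) then found that randomization and finite recall change the answer for pure and for approximate equilibria: the players can search until everyone is content. With unlimited recall, exact mixed equilibria of generic games can be reached as well (Germano and Lugosi 2007).

These results suggest that equilibrium does not require knowledge of other people's preferences. But uncoupledness says only that the players *start* without this knowledge. They could spell out their payoffs in their actions, solve the game, and play the solution. This evasion is one reason why impossibility theorems have had to restrict memory or smoothness. Search procedures look different, since each player merely tests his own incentives. We ask whether the difference is real. Can play arrive at an equilibrium and disclose essentially nothing else?

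With two players it can. In almost every game, the history need disclose only the equilibrium and a finite message.

Our main result is that this becomes impossible as soon as three players mix. Consider the matrix that describes how each player's incentives respond to the mixed actions of the others. Knowing an equilibrium imposes no equation on this matrix. Yet in almost every game, a history that identifies an exact equilibrium with at least three mixing players almost surely does impose such equations. The strategies need only be measurable and independently randomized. They may be nonstationary and discontinuous, have unlimited recall, and converge arbitrarily slowly.

We also count the equations. If $n\ge3$ players mix over two actions each, the least possible number is exactly $n(n-1)/2-1$. If they mix over $k+1$ actions each, it lies between $n(n-2)k^2/2$ and $(n+1)(n-2)k^2/2$. In almost every two-action polymatrix game with at least three players, reaching a completely mixed equilibrium exposes the entire incentives of at least two players, up to scale and finitely many possibilities.

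The reason is short. Let an observer hold independent beliefs about the players' payoff functions. By uncoupledness, his beliefs remain independent however long he watches. Had he been told the equilibrium at the outset, they would instead be independent beliefs weighted by a Jacobian determinant, and they would keep that form too. If play eventually identifies the equilibrium, the two descriptions must agree. The determinant must then split into one factor per player on the set of games that he still considers possible, and this forces that set to be thin.

For approximate equilibria the effect persists, but it is slow. In a family of three-player games we show that the least disclosure needed for precision $\varepsilon$ is of order $\log\log(1/\varepsilon)$ bits.

Section 2 describes the model. Section 3 treats exact equilibria, and Section 4 approximate ones, with one proof deferred to the Appendix. Section 5 discusses related work, other applications, and the limits of the results.

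## 2 The Setting

There are $N\ge2$ players. Player $i$ has a finite set $A^i$ of at least two actions and a payoff function $u^i$ on $A=\prod_iA^i$, extended multilinearly to mixed actions. A game is $U=(u^1,\dots,u^N)$.

We let $u^i$ range over a linear space $\mathcal U^i$ that contains all functions of the form $g(a^i,a^j)$, $j\ne i$. The two main cases are the class of all games and the class of *polymatrix* games, in which $u^i$ is a sum of such terms. "Almost every game" refers to Lebesgue measure on $\prod_i\mathcal U^i$.

The game is repeated and all actions are observed. The infinite history is $H=(a(1),a(2),\dots)$. As in Hart and Mas-Colell (2006), an *uncoupled strategy mapping* specifies a mixed action $f^i_t(a(1),\dots,a(t-1);u^i)$ for each player and period, and the players randomize independently. We assume throughout that $f_t^i$ is Borel in $u^i$. Write $P_U$ for the distribution of $H$ in the game $U$. The probability of a finite history $h_t$ has the form

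$$P_U(h_t)=\prod_i \ell^i(h_t;u^i).\tag{1}$$

Rules that use private memory states or realized payoffs are included.

A *reading* is a Borel map $\xi$ from histories to profiles of mixed actions. For example, $\xi(H)$ may be the lexicographically smallest limit point of the empirical marginal distributions of play. This reading is a Nash equilibrium whenever these distributions converge to the set of Nash equilibria. In particular, it is almost surely one if the behavior probabilities converge to a Nash equilibrium.

Fix a support $S=\prod_iS^i$ and a reference action $s^i_0$ in each $S^i$. Put $k_i=|S^i|-1$, let $n$ be the number of *mixing* players (those with $k_i\ge1$), and put

$$K=\sum_ik_i,\qquad p=\sum_{i<j}k_ik_j,\qquad q=\sum_ik_i^2 .$$

With the probabilities of the non-reference actions as coordinates, the profiles with support $S$ form a bounded open set $X\subset\mathbb R^K$. Define

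$$F^i(x;u^i)=\big(u^i(s,x^{-i})-u^i(s_0^i,x^{-i})\big)_{s\in S^i\setminus\{s^i_0\}},\qquad F=(F^1,\dots,F^N).$$

Every Nash equilibrium in $X$ satisfies $F(x;U)=0$. The *interaction matrix* is the $K\times K$ Jacobian $J(x;U)=\partial F/\partial x$. Its $i$-th block of rows, $J^i$, depends only on $x$ and $u^i$. It belongs to the space $\mathcal J$ of matrices whose diagonal $k_i\times k_i$ blocks vanish, and $\dim\mathcal J=2p$. For each $x$ the linear map $U\mapsto J(x;U)$ is onto $\mathcal J$, by our assumption on $\mathcal U^i$.

We will need one change of variables (for $K\ge1$). Write $u^i=(v^i,c^i)$, where $c^i\in\mathbb R^{k_i}$ lists costs subtracted from the payoffs of the non-reference actions in $S^i$, and $v^i$ ranges over a complementary subspace of $\mathcal U^i$. Then $F^i(x;u^i)=F^i(x;v^i)-c^i$, and $J$ does not depend on the costs. Given $x$ and $V=(v^1,\dots,v^N)$, exactly one choice of costs makes $F$ vanish at $x$. Call the resulting game $U(x,V)$; its $i$-th component depends only on $x$ and $v^i$.

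Apply the area formula (Evans and Gariepy 1992, Section 3.3) to $x\mapsto F(x;V)$ and integrate over $V$. For every Borel $g\ge0$ this gives

$$\int\sum_{x\in X:\,F(x;U)=0}g(x,U)\,dU=\int_X\!\int g\big(x,U(x,V)\big)\,|\det J(x;V)|\,dV\,dx.\tag{2}$$

Let $(Y_x)_{x\in X}$ be any Borel family of null subsets of $\mathcal J$. Taking $g$ to be an indicator in (2) shows that, in almost every game,

$$F(x;U)=0\quad\Longrightarrow\quad\det J(x;U)\ne0\ \text{ and }\ J(x;U)\notin Y_x.\tag{3}$$

Thus the equilibrium alone never confines the interaction matrix to a null set, except in a null set of games.

## 3 Exact Equilibria

Our first result says that the history does confine it. The codimension of the confining set counts the equations disclosed. When all mixing players use two actions, each has one row of $J$. The *flag* of $J$ for an ordering of these players is then the sequence of subspaces spanned by the first row, the first two rows, and so on.

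**Theorem 1** *Fix any uncoupled strategy mapping and any reading $\xi$. To each history $h$ one can measurably assign a real algebraic subset $Z(h)$ of the space $\mathcal J$ that corresponds to the support of $\xi(h)$, with the following properties. In almost every game $U$, with $P_U$-probability one,*

$$\xi(H)\text{ is a Nash equilibrium of }U\quad\Longrightarrow\quad J(\xi(H);U)\in Z(H).$$

*Whenever $n\ge3$ players mix in $\xi(h)$:*

*(i) The codimension of $Z(h)$ is at least $\max\{1,p-q\}$.*

*(ii) If each of them uses $k+1$ actions, it is at least $n(n-2)k^2/2$.*

*(iii) If each of them uses two actions, it is at least $n(n-1)/2-1$. Moreover, each of the finitely many irreducible components of $Z(h)$ has an ordering of the mixing players for which all its invertible matrices have the same flag, and the same first two rows up to scale.*

**Proof.** We treat each support $S$ separately, and take $Z(h)=\mathcal J$ if $n\le2$. We first show that observing play preserves independence.

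**Claim 1.** *Let $(x,U,H)$ be random. Suppose that $u^1,\dots,u^N$ are independent given $x$, and that $H$ has distribution $P_U$ given $(x,U)$. Then $u^1,\dots,u^N$ are independent given $(x,H)$.*

Let $H_t$ be the first $t$ periods of $H$. By (1) and Bayes' rule, for bounded Borel functions $\phi_i$,

$$E\Big[\prod_i\phi_i(u^i)\,\Big|\,x,H_t\Big]=\prod_iE[\phi_i(u^i)\mid x,H_t].$$

Let $t\to\infty$ and use martingale convergence. This proves Claim 1.

Now draw $U$ from the standard normal density $\rho(U)=\prod_i\rho^i(v^i,c^i)$, and let $P$ be the joint distribution of $(U,H)$. Consider the event

$$G=\{\xi(H)\in X\text{ and }F(\xi(H);U)=0\}.$$

It occurs whenever $\xi(H)$ is an equilibrium with support $S$. By Fubini's theorem it suffices to obtain $J\in Z(H)$ almost surely on $G$, so assume $P(G)>0$. On exceptional null sets of histories we take $Z(h)$ to be empty.

Let $\pi_h$ be the distribution of $U$ given $G$ and $H=h$. For fixed $h$, the event $G$ imposes a separate condition on each $u^i$. By Claim 1, with $x$ constant, $\pi_h$ is therefore a product measure. So is the distribution $\nu_h$ of the row blocks $(J^1,\dots,J^N)$ of $J(\xi(h);U)$ under $\pi_h$.

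Define $Z(h)$ to be the smallest algebraic set of full $\nu_h$-measure, that is, the Zariski closure of the support of $\nu_h$. It is a product $\prod_iZ^i$ of algebraic sets. The relation $J\in Z(h)$ is Borel, because the polynomials of a given degree that vanish $\nu_h$-almost everywhere form the kernel of a weighted Gram matrix that is Borel in $h$.

**Claim 2.** *For almost every $h$ given $G$, all $J,\tilde J\in Z(h)$, and every $i$,*

$$\big(\det J\,\det\tilde J\big)^2=\big(\det(\tilde J^i,J^{-i})\,\det(J^i,\tilde J^{-i})\big)^2.\tag{4}$$

To prove this, define a second measure, on triples $(x,V,h)$, by

$$Q(dx,dV,dh)=\rho\big(U(x,V)\big)\,P_{U(x,V)}(dh)\,dV\,dx,$$

and put $U=U(x,V)$. The measure $Q$ is finite. After normalization it makes the $u^i$ independent given $x$, and hence, by Claim 1, given $(x,H)$. The event $B=\{\xi(H)=x\}$ depends only on $(x,H)$, and on $B$ the history determines $x$. So the $Q$-distribution $\pi'_h$ of $U$ given $B$ and $H=h$ is a product measure, provided that $Q(B)>0$.

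For Borel $\phi\ge0$, apply (2) to $g(x,U)=\rho(U)\int\phi(U,h)\mathbf 1_{\{\xi(h)=x\}}P_U(dh)$. In almost every game the zeros of $F$ are isolated, by (3), and thus countable. We obtain

$$\int_G\phi(U,H)\,dP=\int_B\phi(U,H)\,|\det J(\xi(H);U)|\,dQ .$$

Hence $Q(B)>0$, and for almost every $h$ given $G$ the measure $\pi_h$ has a density with respect to $\pi'_h$ that is proportional to $|\det J|$. The density of one product measure with respect to another is a product. Therefore

$$|\det J(\xi(h);U)|=\prod_ig^i_h(u^i)\qquad\pi_h\text{-almost surely}$$

for some functions $g^i_h$.

Draw two games independently from $\pi_h$ and exchange their $i$-th components. Each of the four games has distribution $\pi_h$, so (4) holds almost surely. Being a polynomial identity, it extends to the support of $\nu_h\otimes\nu_h$, and then to its Zariski closure $Z(h)\times Z(h)$. This proves Claim 2.

The rest is algebra; for the standard facts on dimension and irreducibility see Bochnak, Coste and Roy (1998, Chapters 2 and 3). Write $Z=Z(h)$. By (3) and $P(G)>0$, the determinant does not vanish identically on $\mathcal J$.

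Let $Y$ be any fixed proper algebraic subset of $\mathcal J$ that contains the singular matrices. By (3), $\nu_h(Y)=0$ for almost every $h$. Then *no irreducible component of $Z$ lies in $Y$*, since deleting it would leave a smaller algebraic set of full measure.

*The codimension is positive.* Since the determinant is not identically zero, $\mathcal J$ contains a permutation matrix $J$. Choose one row from each of three mixing players, say $1,2,3$. Let $o(i)\ne i$ be the player who owns the column used by the chosen row of $i$.

If two of these players satisfy $o(i)\ne j$ and $o(j)\ne i$, exchange their two columns. Otherwise $o$ is a cyclic permutation of $\{1,2,3\}$, and we pass the column used by each $i$ to the player in $\{1,2,3\}\setminus\{i,o(i)\}$. In both cases we get a permutation matrix $\tilde J\in\mathcal J$ in which some player $i$ uses a different set of columns. Then $(\tilde J^i,J^{-i})$ is singular and (4) fails. So $Z\ne\mathcal J$.

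*The bounds in (i) and (ii).* Choose smooth manifolds $M^i\subset Z^i$ of dimension $\dim Z^i$. Since $\dim(Z\cap Y)<\dim Z$, their product contains a point $J\notin Y$. Let $T\subset\mathcal J$ be its tangent space there.

For $R\in\mathcal J$, let $R^{[i]}$ be $R$ with all rows except those of player $i$ set to zero. By (4), the mixed derivatives of $\log|\det|$ along $M^i$ and $M^j$ vanish for $i\ne j$. That is, $\operatorname{tr}(R^{[i]}J^{-1}\tilde R^{[j]}J^{-1})=0$ for $R,\tilde R\in T$. So the symmetric bilinear form

$$\langle R,\tilde R\rangle=\sum_{i\ne j}\operatorname{tr}\big(R^{[i]}J^{-1}\tilde R^{[j]}J^{-1}\big)$$

on $\mathcal J$ vanishes on $T\times T$. The codimension of $T$, which equals that of $Z$, is therefore at least half the rank of this form.

To compute the rank, let $R^\circ$ be $RJ^{-1}$ with its diagonal blocks erased. Then $\langle R,\tilde R\rangle=\operatorname{tr}(R^\circ\tilde R^\circ)$. Let $\mathcal D$ be the $q$-dimensional space of block-diagonal matrices; both $\mathcal DJ$ and $J\mathcal D$ lie in $\mathcal J$. The image of $R\mapsto R^\circ$ is thus

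$$\{M\in\mathcal J:MJ\in\mathcal J\}=\{M\in\mathcal J:\operatorname{tr}(MJD)=0\text{ for all }D\in\mathcal D\}.$$

This is the orthogonal complement of $J\mathcal D$ for the trace form $\operatorname{tr}(M\tilde M)$, which is nondegenerate on $\mathcal J$. A subspace and its orthogonal complement have the same radical. Hence the rank is $2p-q-d$, where $d\le q$ is the nullity of the form $\operatorname{tr}(JDJ\tilde D)$ on $\mathcal D$. This completes (i).

Suppose that all mixing players have $k_i=k$. If every off-diagonal block of $J$ is the identity, the last form is $\sum_{i\ne j}\operatorname{tr}(D_i\tilde D_j)$, which is nondegenerate. So the matrices with $d>0$ form a proper algebraic set, and we include it in $Y$. The codimension is then at least $p-q/2=n(n-2)k^2/2$, which is (ii).

*Two actions.* Include in $Y$ the matrices with a zero off-diagonal entry. Let $C=\prod_iC^i$ be an irreducible component of $Z$, and fix $J\in C\setminus Y$. The set $C\times C$ is irreducible, so on it (4) holds without the squares and with a constant sign. Evaluating at $(J,J)$ shows that the sign is positive. By multilinearity, the identity extends from the sets $C^i$ to their linear spans $L^i$.

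Applying the identity to one row at a time, we find that every $\tilde J\in\prod_iL^i$ satisfies

$$\det M=\prod_iM_{ii},\qquad\text{where }M=\tilde JJ^{-1}.\tag{5}$$

For $j\neq i$, draw an arrow $i\to j$ if some row in $L^iJ^{-1}$ has a nonzero $j$-th entry. Suppose that there is a directed cycle, and take a shortest one; it has no chords. For each $i$ on the cycle, choose a row that gives rise to its arrow on the cycle. Make its diagonal entry zero by subtracting a multiple of the unit row $J^iJ^{-1}$. Use unit rows for the other players. The resulting $M$ is invertible and has a zero on its diagonal, contrary to (5).

So there is no cycle, and the players can be ordered so that each $L^i$ lies in the span of $J^i$ and the earlier rows of $J$. All invertible matrices in $C$ thus have the flag of $J$.

The first player has $\dim L^i=1$. For $r\ge2$, the $r$-th player has $\dim L^i\le r-1$, because his own coordinate vanishes on $L^i$ but not in the first row of $J$. In particular, the first two rows are determined up to scale. Finally, $\dim C\le1+n(n-1)/2$, whereas $\dim\mathcal J=n(n-1)$. This proves (iii). $\square$

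**Remark.** The theorem cannot always be escaped by selecting another equilibrium. Place $N\ge3$ two-action players on a circle, and let each want to match or to mismatch his predecessor, with an odd number of mismatchers. Three mismatchers give the game of Jordan (1993). If one player used a pure action in equilibrium, then all would, which is impossible. So all equilibria are completely mixed, and by upper hemicontinuity the same holds in all nearby games.

Call $u^i(s,\cdot)-u^i(s^i_0,\cdot)$, for $s\ne s_0^i$, the *incentive function* of a two-action player.

**Corollary 2** *Consider polymatrix games with $N\ge3$ players and two actions each. For any uncoupled strategy mapping and reading, each history determines a finite list with the following property. In almost every game, almost surely, if $\xi(H)$ is a completely mixed Nash equilibrium, then some entry of the list names two players and gives their incentive functions correctly, up to positive factors.*

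**Proof.** Here $F^i$ is affine in $x$, vanishes at $\xi(H)$, and has gradient $J^i$. Use Theorem 1(iii), listing both signs for each of the first two rows. $\square$

We turn to the positive side. It shows that the count in Theorem 1(iii) is exact, and that the count in (ii) is exact up to a factor $1+1/n$.

**Theorem 3** *There are an uncoupled strategy mapping and a Borel function $\Psi$ with the following property. Almost every game $U$ has a Nash equilibrium $x$, and a list $w$ of $p-\max_ik_i^2$ real numbers computed from $J(x;U)$, such that almost surely:*

*(i) the empirical joint distribution of play converges to the product distribution $x$;*

*(ii) $H=\Psi(x,w,\zeta,\omega)$, where $\omega$ is the sequence of the players' random draws, whose distribution does not depend on $U$, and $\zeta$ is a finite string, which may depend on $U$ and $\omega$.*

*The list $w$ is empty if at most two players mix in $x$, and hence in two-player games.*

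**Proof.** The players run Newton's method by Gaussian elimination. Each rounds his announcements coarsely enough to hide the errors of his predecessors.

They communicate in the periods that are perfect squares. In each such period one player sends a bit by choosing between his first two actions, while the others play their first actions. In all other periods they play the current public estimate of the equilibrium, which is initially uniform. If the estimates converge to $x$, then (i) follows from the strong law for martingale differences.

*Preparation.* In almost every game, each equilibrium has an invertible interaction matrix and all unused actions are strictly inferior (cf. Harsanyi 1973). The first fact is (3). For the second, a bonus to an unused action does not move the countably many zeros of $F$, so only countably many bonuses create a tie.

Take such a game and equilibrium. By the implicit function theorem, the equilibrium extends to a smooth selection $x=x(U)$, with the same support, on a compact neighborhood of the game. If it is pure, the iteration below is omitted. Otherwise number the mixing players $1,\dots,n$, with $k_1$ largest. Order the columns so that the leading minors of $J=J(x;U)$ of sizes $k_1,\ k_1+k_2,\dots$ are nonzero, shrinking the neighborhood if necessary.

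Block elimination on a $K\times(K+1)$ matrix works as follows. Player $i$ takes his rows and subtracts combinations of the reduced rows of players $1,\dots,i-1$, so as to clear the first $k_1+\dots+k_{i-1}$ columns. He then multiplies by the inverse of his next $k_i\times k_i$ block.

Applied to $[\,J\mid-Jy\,]$, this produces $[\,W\mid-Wy\,]$, where $W$ is block upper triangular with identity diagonal blocks. Of the $p$ remaining entries of $W$, the $k_1^2$ that lie in player 1's rows and in his own columns are zero. Let $w$ list the others. If $n=2$, invertibility forces $k_1=k_2$, so $w$ is empty; the case $n=1$ is excluded by invertibility.

Each elimination step is smooth near these inputs. The constants below are uniform over the neighborhood and over $|y|\le1$.

*The iteration.* At stage $m\ge m_0$, put $\delta=2^{-m}$ and $r_m=\delta^{n+1}$. Suppose that the public estimate $x_m$ is within $r_m$ of $x$, and put $y=(x-x_m)/r_m$. Player $i$ can compute

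$$[\,J^i(x_m;u^i)\mid F^i(x_m;u^i)/r_m\,]=[\,J^i\mid-J^iy\,]+O(r_m).$$

Put $\eta_i=\delta^{n+1-i}$, so that $\eta_0=r_m$. In turn, each player $i$ performs his elimination step, using the rows already announced. He draws $\theta$ uniformly from $\{0,\delta,\dots,1-\delta\}$. He then rounds each entry, other than the prescribed zeros and ones, down to the grid $\eta_i(\mathbb Z+\theta)$, and announces the result. This takes finitely many bits.

By induction on $i$, his rows differ from the *ideal* rows, those of $[\,W\mid-Wy\,]$, by $O(\eta_{i-1})$ before rounding and by $O(\eta_i)$ after it. Solving the announced triangular system therefore gives $\hat y=y+O(\delta)$. Put $x_{m+1}=x_m+r_m\hat y$. If $m_0$ is large, this lies in $X$ and within $r_{m+1}$ of $x$. So the estimates converge to $x$.

An announced entry can differ from the rounded ideal entry only if a grid point lies within $O(\eta_{i-1})=O(\delta\eta_i)$ of the ideal entry. This has probability $O(\delta)$ over the draw of $\theta$. By the Borel–Cantelli lemma it happens at only finitely many stages. From some stage on, then, every announcement is determined by $x$, $w$, the earlier announcements, and the random draws.

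*Getting started.* Fix $m_0$ and a rational starting point. Shrink the neighborhood to an open set on which this point is within $r_{m_0}$ of $x(U)$. The open sets obtained in this way cover almost all games. Call a dyadic cube of games *good* if it lies in one of them, and fix the corresponding starting data for each of the countably many good cubes.

The players begin by announcing successively finer dyadic cubes that contain their payoff functions. Once the product cube is good, they start the iteration. In almost every game this happens in finite time. Let $\zeta$ consist of all announcements up to the last one that is not a rounded ideal entry. Together with $x$, $w$ and $\omega$, it determines all announcements and hence all actions, which is (ii). $\square$

**Remark.** Under these strategies, no measurable assignment of algebraic sets $Z(h)$ of codimension greater than $p-\max_ik_i^2$ contains $J$ with positive probability in a non-null set of games. Indeed, fix $x$, $\zeta$ and $\omega$. Then $Z(H)$ depends on $J$ only through the rational map $w$. Off a null set, the fibers of $w$ are manifolds of dimension greater than that of $Z(H)$. So the matrices with $J\in Z(H)$ form a null set. Now apply (3), take the countable union over $\zeta$, and integrate over $\omega$.

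## 4 Approximate Equilibria

A Nash $\varepsilon$-equilibrium, at which no player can gain more than $\varepsilon$, can be found with finite messages. One might therefore hope that disclosure stays bounded as $\varepsilon\to0$ and explodes only in the limit. We show that this is false.

Consider three players with actions $\pm1$ and payoffs

$$u^1=-a^1(a^3-2\sigma_1a^2-\beta_1),\qquad u^2=-a^2(a^1-\sigma_2a^3-\beta_2),\qquad u^3=-a^3(a^2-a^1/2),$$

where $\sigma_1,\beta_1,\sigma_2,\beta_2$ are independent and uniform on $[-0.1,0.1]$. As in Jordan's game, every equilibrium is completely mixed. The expected actions $e_i$ then satisfy $e_2=e_1/2$, and $z=(z_1,z_2)=(e_3,e_1)$ is the intersection of two privately known lines:

$$z_1-\sigma_1z_2=\beta_1,\qquad z_2-\sigma_2z_1=\beta_2.\tag{6}$$

So the equilibrium is unique. The point $z$ lies in $[-1/9,1/9]^2$, and its density given $\sigma=(\sigma_1,\sigma_2)$ is at most 26. The mutual information $I(\sigma;z)$ is therefore less than one bit: the exact equilibrium says very little about the slopes.

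**Theorem 4** *For this family of games, let $I(\varepsilon)$ be the infimum of $I(\sigma;H)$ over all uncoupled strategy mappings that admit a reading which is almost surely a Nash $\varepsilon$-equilibrium. There are constants $c,C>0$ such that, for all small enough $\varepsilon$,*

$$c\log\log(1/\varepsilon)\le I(\varepsilon)\le C\log\log(1/\varepsilon).$$

The lower bound applies in particular to the finite-recall search procedures of Hart and Mas-Colell (2006). Its proof is different from that of Theorem 1, and is given in the Appendix.

## 5 Discussion and Comments

(a) *Earlier possibility results*: The procedures of Foster and Young (2006) and Germano and Lugosi (2007) use only realized payoffs. They satisfy (1), so our results apply to the histories they generate. The players in these procedures do not look at the others' actions, but anyone who does can draw the inferences described here. Theorem 1 also applies to the Bayesian learning of Jordan (1991) with independent types, with a limit point of the public forecasts as the reading.

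(b) *Communication and privacy*: Hart and Mansour (2010) and Babichenko and Rubinstein (2017) bound the number of bits, and hence the time, needed to reach equilibrium. We allow unlimited time and ask what can remain private. The finite string in Theorem 3 may be very long, so there is no conflict with their bounds. Kushilevitz (1992) characterized the functions on finite domains that two parties can compute with perfect privacy, and Feigenbaum, Jaggard and Schapira (2010) studied approximate privacy. On a finite domain all disclosure is a finite message, so the distinction drawn here does not arise there.

(c) *Informational requirements*: The results closest in spirit come from the theory of decentralized mechanisms. Mount and Reiter (1974) measure the information needed to verify an equilibrium. Saari and Simon (1978) show that effective price adjustment needs most of the Jacobian of excess demand, and Jordan (1987) shows that stability can require larger message spaces than verification. Abelson (1980) counts the real messages in smooth distributed computations. These results concern mechanisms of a prescribed regular form, whereas Theorem 1 covers arbitrary measurable, randomized processes of infinite duration.

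(d) *Sources of the proofs*: The product form (1) and its consequence for posteriors are standard; see Aumann and Hart (1986), and Foster and Young (2001) for a use of posteriors in an impossibility theorem on learning. Formula (2) is of Kac–Rice type, and McLennan (2005) uses a related formula to count equilibria. Spirtes (1995) observed that a Jacobian factor can destroy conditional independence in nonlinear feedback systems. Claim A3 below is a quantitative relative of the Darmois–Skitovich theorem (Kagan, Linnik and Rao 1973). The main new step is the comparison of the two posteriors in Claim 2.

(e) *Correlated equilibria*: In all games near Jordan's, the uniform distribution on the six non-constant action profiles is a correlated equilibrium, since its incentive constraints are strict. The players can cycle through these profiles and disclose nothing. By Theorem 1, converging to Nash equilibrium in almost any of the same games discloses at least two exact equations beyond the equilibrium itself.

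(f) *Markets*: Claim 2 uses only (1), independent parameters with densities, and smooth equations that contain privately known additive constants. Suppose, for example, that traders have net demands $D_i-c_i$ for one good, with $D_i'<0$, drawn independently from smooth finite-dimensional families with bounded densities and supports. Suppose that their public messages identify the exact clearing price, which lies in a bounded interval.

The trades are then identified too, being conditionally independent with sum zero. The relevant determinant is $\pm\sum_iD_i'$. A sum of independent negative terms satisfies (4) only if at most one term is random. So all traders but at most one disclose the slope of their demand at the clearing price.

(g) *Limits of the results*: Independence of the randomizations and observation of all actions are used throughout; mediators and private channels are not covered. The upper and lower counts are shown to coincide only when at most two players mix, or when each mixing player uses two actions. For unequal supports the gap can be large. Theorem 4 is proved for one family of games, and its constants are not determined.

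## Appendix: Proof of Theorem 4

We use the maximum norm, and $C$ denotes absolute constants that may change from line to line. By compactness, for small $\varepsilon$ all $\varepsilon$-equilibria have $|e_i|\le1/2$. The three indifference equations then hold up to $2\varepsilon$. So an $\varepsilon$-equilibrium determines $z$ to within $C_0\varepsilon$, for a constant $C_0$. Conversely, any profile within $\varepsilon/C$ of the equilibrium is an $\varepsilon$-equilibrium.

Given a point $o$ and a scale $r$, put

$$y=(z-o)/r,\qquad b_1=y_1-\sigma_1y_2,\qquad b_2=y_2-\sigma_2y_1.\tag{7}$$

By (6), player $i$ can compute $b_i$ from his own payoffs. Also $0.9|y|\le|b|\le1.1|y|$.

**The upper bound.** Let $T=\lceil\log_2(C/\varepsilon)\rceil\ge10$. Players 1 and 2 announce approximations $\hat\sigma_i$ within $1/T$ of $\sigma_i$, using $O(\log T)$ bits. Start from $o=0$ and $r=1$, so that $|y|\le1$.

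In each of $T$ rounds, each of the two announces $b_i$, rounded down to a grid of mesh $1/10$ that is shifted by a uniformly random multiple of $1/(10T)$. Solving (7) with the announced values gives $\hat y$ within $1/2$ of $y$. Replace $o$ by $o+r\hat y$ and halve $r$. After the last round, play forever the profile that corresponds to $o$.

The number $b_i$ is within $1/T$ of $y_i-\hat\sigma_iy_{3-i}$. Their roundings differ with probability $O(1/T)$, and by at most one grid step. The $2T$ discrepancies thus have total entropy $O(\log T)$. The history is a function of $z$, $\hat\sigma$, these discrepancies, and draws that are independent of the game. Hence $I(\sigma;H)\le I(\sigma;z)+O(\log T)$.

**The lower bound.** Fix a strategy mapping and a reading. Let $L=\max\{1,I(\sigma;H)\}$, in natural units, and assume it is finite. We show that $\log(1/\varepsilon)\le e^{CL}$.

First we make the observer learn continuously. Disclose the actions one at a time. To disclose an action, show him a fresh Brownian motion whose drift is that action, compressing its infinite horizon into a unit of time. His posterior moves continuously in total variation. It remains a product across players, since each disclosure multiplies the likelihood by a function of one player's parameters. In the end he has exactly the information about the game that $H$ provides.

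Let $r$ be a power of 2 with $2C_0\varepsilon<r\le2^{-5}$. Let $\tau(r)$ be the first time at which some square of the dyadic grid of side $r$ contains $z$ with posterior probability $1/20$. Initially every square has probability less than $1/20$, and in the limit some square has probability at least $1/4$. So $\tau(r)$ is almost surely finite.

Let $o$ be the center of such a square at time $\tau(r)$, and define $y$ and $b$ by (7). Under the posterior at that time, $(\sigma_1,b_1)$ and $(\sigma_2,b_2)$ are independent. Moreover, since a set of diameter at most $r$ meets at most four squares,

(a) every set of diameter at most 1 contains $y$ with probability at most $1/5$.

**Claim A1.** *Every estimate $\hat\sigma_i$ made by the observer satisfies $\Pr[|\hat\sigma_i-\sigma_i|\le\eta]\le2L/\log(1/(10\eta))$ for $0<\eta<0.1$.*

**Proof.** If the estimate were independent of $\sigma_i$, this event would have probability at most $10\eta$. If its actual probability is $\alpha$, the data-processing inequality gives $L\ge\alpha\log(1/(10\eta))-\log2$. $\square$

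**Claim A2.** *For every $\Lambda\ge2$, $\Pr[|y|>\Lambda]\le CL/\log\Lambda$.*

**Proof.** We may take $\Lambda$ large. If $|y|>\Lambda$, then some $|b_i|$ exceeds $0.9\Lambda$. At time $\tau(r)$ the event $|b_2|\le1$ has posterior probability at least $1/20$. By independence,

$$\Pr[|b_1|>0.9\Lambda]\le20\Pr[|b_1|>0.9\Lambda,\ |b_2|\le1].$$

On the last event, $|y_1|\ge\Lambda/2$ and $|y_2-\sigma_2y_1|\le1$. The reading gives the observer a point $\hat y$ within 1 of $y$, and then $|\hat y_2/\hat y_1-\sigma_2|\le C/\Lambda$. Apply Claim A1. The case of $b_2$ is symmetric. $\square$

The next claim says that, while both slopes are uncertain, the rough position of $y$ is informative about them. Let $\Lambda$ be a large power of 10 and put $\gamma=\Lambda^{-11}$. Divide $[-0.1,0.1]$ into intervals of length $\gamma$. A *cell* is a product of two of them. A *test* is a 1-Lipschitz function $\phi$ on $\mathbb R^2$ with $|\phi|\le1$.

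**Claim A3.** *Consider a distribution under which $(\sigma_1,b_1)$ and $(\sigma_2,b_2)$ are independent. Assume (a), and also:*

*(b) $|y|\le\Lambda$ with probability at least $0.9$;*

*(c) for each $i$, no interval of length $2/\Lambda$ contains $\sigma_i$ with probability above $1/2$.*

*If $\Lambda$ is large enough, then $|\operatorname{Cov}(\mathbf 1_D(\sigma),\phi(y))|>\gamma^3$ for some cell $D$ and some test $\phi$.*

**Proof.** Suppose not. We will find that a conditional distribution of $b_1$ or $b_2$ is nearly invariant under a shift, which is incompatible with (b).

Call one of the intervals *heavy* for player $i$ if it contains $\sigma_i$ with probability at least $\gamma$, and identify it with its midpoint. Each player's heavy intervals have total probability at least $0.8$. If $s$ is heavy for player 1 and $t$ for player 2, then conditioning on their cell changes the expectation of any test by at most $\gamma$.

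Let $\mu_s$ and $\nu_t$ be the distributions of $b_1$ given $s$ and of $b_2$ given $t$. Let $f,g:\mathbb R\to[0,1]$ be $\kappa$-Lipschitz, $\kappa\ge1$, and vanish outside $[-30\Lambda,30\Lambda]$. Then

$$\big|E[f(y_1-sy_2)\,g(y_2-ty_1)]-\mu_s(f)\,\nu_t(g)\big|\le C\kappa\Lambda\gamma.\tag{8}$$

Indeed, given the cell, $f(b_1)g(b_2)$ has expectation $\mu_s(f)\nu_t(g)$. Replacing $\sigma$ by $(s,t)$ changes it by at most $C\kappa\Lambda\gamma$, since both products vanish unless $|y|\le34\Lambda$. Removing the conditioning costs at most $C\kappa\gamma$.

Fix heavy $s$ and $t$. By (b), both $\mu_s$ and $\nu_t$ give mass at least $0.8$ to $[-2\Lambda,2\Lambda]$. Suppose that each gave mass above $1/2$ to a subinterval of length $1/4$. Given the cell, $y$ would then lie in a set of diameter $1/2$ with probability above $1/4$. The $1/4$-neighborhood of that set would have unconditional probability at least $1/4-4\gamma$, contrary to (a). By symmetry, assume that $\nu_t$ gives mass at most $1/2$ to each such subinterval.

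Divide $[-2\Lambda,2\Lambda]$ into pieces of length $\Lambda^{-3}$. The pieces of $\nu_t$-mass at least $\Lambda^{-4}/20$ have total mass at least $0.6$. So two of them have midpoints $v,v'$ with $|v-v'|\ge1/8$. Let $g$ equal 1 on the piece of $v$, vanish at distance $\Lambda^{-3}$ or more from $v$, and be $2\Lambda^3$-Lipschitz.

By (c), player 1 has a heavy $s'$ with $|s-s'|\ge1/(2\Lambda)$. We have the identity

$$y_1-s'y_2=\alpha(y_1-sy_2)+\lambda(y_2-ty_1),\qquad\alpha=\frac{1-s't}{1-st},\quad\lambda=\frac{s-s'}{1-st}.$$

Choose 1-Lipschitz functions $f,f_0:\mathbb R\to[0,1]$ as follows: $f$ equals 1 on $[-3\Lambda,3\Lambda]$ and 0 outside $[-4\Lambda,4\Lambda]$, while $f_0$ equals 1 on $[-20\Lambda,20\Lambda]$ and 0 outside $[-30\Lambda,30\Lambda]$. Write $u=y_1-sy_2$. If $|\theta|\le10\Lambda$ and $g(y_2-ty_1)\ne0$, the identity gives

$$|f(y_1-s'y_2+\theta)-f(\alpha u+\lambda v+\theta)|\le\Lambda^{-3}f_0(u).$$

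Multiply by $g(y_2-ty_1)$ and take expectations. Apply (8) to each of the three terms, with error $C\Lambda^{-7}$, and divide by $\nu_t(g)\ge\Lambda^{-4}/20$. With $\psi(\theta)=\int f(\alpha u+\theta)\,\mu_s(du)$, this yields

$$\big|\mu_{s'}(f(\cdot+\theta))-\psi(\theta+\lambda v)\big|\le C\Lambda^{-3}.$$

The same holds with $v'$ in place of $v$. Put $\Delta=|\lambda(v-v')|$, which lies in $[1/(20\Lambda),\Lambda]$. Then $|\psi(\theta+\Delta)-\psi(\theta)|\le C\Lambda^{-3}$ for $0\le\theta\le8\Lambda$.

Starting from 0, we pass $7\Lambda$ in $O(\Lambda^2)$ steps of size $\Delta$, during which $\psi$ changes by $O(1/\Lambda)$. But $\psi(0)\ge0.8$, and $\psi(\theta)\le0.2$ for $\theta\ge7\Lambda$. This is a contradiction. $\square$

To finish, let $\Lambda$ be the least power of 10 above $e^{C_1L}$, with $C_1$ a large constant. At each time $\tau(r)$, the posterior satisfies (b) and (c) with probability at least $1/2$. For (b), use Claim A2 and Markov's inequality. For (c), apply Claim A1 to the posterior median of $\sigma_i$.

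Put $\Gamma=2^{\Lambda^{34}}$ and $r_m=2^{-5}\Gamma^{-2m}$, for those $m\ge0$ with $r_m>2C_0\varepsilon$. The grids are nested, so the times $\tau(r_m)$ are nondecreasing. Let $o_m$ be the corresponding centers, and let $\pi_m(D)$ be the posterior probability of the cell $D$ at time $\tau(r_m)$.

Consider two consecutive scales. Put $y=(z-o_m)/r_m$ and $\hat y=(o_{m+1}-o_m)/r_m$. Claim A2, applied at scale $r_{m+1}$ with $\Gamma$ in place of $\Lambda$, gives

$$E\min\{2,|y-\hat y|\}\le1/\Gamma+CL/\log\Gamma\le\gamma^3/4.$$

When (b) and (c) hold at $\tau(r_m)$, choose $D$ and $\phi$ by Claim A3, taking $\phi$ from a fixed countable dense family so that the choice is measurable. The point $\hat y$ is known at $\tau(r_{m+1})$. Writing $E_m$ for expectation given the information at $\tau(r_m)$, we get

$$\gamma^3<\big|E_m[(\mathbf 1_D(\sigma)-\pi_m(D))\,\phi(y)]\big|\le E_m|\pi_{m+1}(D)-\pi_m(D)|+E_m\min\{2,|y-\hat y|\}.$$

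Taking expectations gives $E\max_D|\pi_{m+1}(D)-\pi_m(D)|\ge\gamma^3/4$.

On the other hand, $(\pi_m)$ is a martingale of probability vectors, so

$$\sum_mE\sum_D\big(\pi_{m+1}(D)-\pi_m(D)\big)^2\le1.$$

There are therefore at most $16\gamma^{-6}=16\Lambda^{66}$ pairs of consecutive scales. Hence $\log(1/\varepsilon)\le C\Lambda^{66}\log\Gamma\le C\Lambda^{100}\le e^{CL}$. For small $\varepsilon$ this forces $L>1$, and so $I(\sigma;H)=L\ge c\log\log(1/\varepsilon)$. $\square$
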